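# Learning Rate Transfer from LoRA to Full Finetuning Is Governed by the Slope of the Loss in Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Villar and Hayou observed that LoRA with a random output factor and multiplier one has, at every rank they tested, about the same optimal learning rate as full finetuning. We ask which property of the task is responsible. We study their single-layer SignSGD model with a quadratic loss, large fan-in, small gradient noise and a long horizon. For isotropic targets, we prove that the ratio of the two loss-minimizing learning rates is $\sqrt{\beta_r}$ up to polylogarithmic factors, where $\beta_r$ is the negative log–log slope of the converged loss against the rank. For the knee of the learning rate sweep, the same law holds up to constants. In this sense, transfer occurs exactly when doubling the rank removes a constant fraction of the remaining loss. The main technical result is that, in a random basis and for spectra that decay at most polynomially, sign gradient flow reaches the minimizer in a time within polylogarithmic factors of the $\ell_\infty$ distance.

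## 1 Introduction

Low-Rank Adaptation (LoRA) [1] adds a trainable rank-$r$ product $\alpha BA$ to a frozen weight matrix. Chen, Villar and Hayou [2] derive learning rate rules for it, called $\mu$A, by requiring each of finitely many steps to move the features by $\Theta(1)$. Under Init[B] (random $B$, zero $A$) with $\alpha=1$, their rule is independent of $r$ and coincides with the rule for full finetuning (FFT). Their experiments show that the tuned learning rates agree as well. They point out that their argument gives only a necessary condition for this agreement.

That argument does not involve the task. It controls the size of one step, whereas a long run must also cover a distance, and the distance depends on the loss. It is not evident why $r$ coordinates placed behind a random matrix should have to travel as far as the coordinates of FFT. We therefore ask: *what does the ratio between the optimal learning rates of LoRA and FFT measure about the task?*

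In the model below, it measures the return on rank. If $\ell_r$ is the loss to which a rank-$r$ adapter converges, then up to polylogarithmic factors

$$
\frac{\eta^\star_{\rm LoRA}}{\eta^\star_{\rm FFT}}\;\approx\;\sqrt{-\frac{d\log \ell_r}{d\log r}} .
$$

In a plot of learning rate sweeps for several ranks, the heights of the minima thus determine their horizontal positions. The paper makes three contributions.

- We show that the loss-minimizing step of SignSGD over $T$ iterations is asymptotic to $\tau/T$, where $\tau$ is the time at which sign gradient flow reaches the minimizer.
- We determine $\tau$ up to polylogarithmic factors, for every target and every curvature spectrum that decays at most polynomially.
- For isotropic targets we derive the law above. With curvature eigenvalues $i^{-a}$, the learning rate transfers for $a>1$ and grows polynomially with rank for $a<1$.

## 2 Related Works

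**Learning rate transfer.** Hayou [3] proves that the optimal learning rate of deep linear networks converges with width at a fixed number of steps. Ghosh, Wu and Bietti [4] show that the speed of such convergence depends on the problem. For LoRA, [2, 5, 6] analyze the magnitudes of features and their updates, and [7] reports further experiments in which Init[B] matches FFT. We locate the minimizer of the sweep as a function of rank and task.

**Sign descent on quadratics.** The closest analysis is by Kim, Song and Yun [8], whose Gaussian sketch plays the role of our matrix $B$. They derive compute-optimal learning rates for power-law spectra through continuous-time and deterministic approximations. They draw one fresh sample per step, so noise dominates the gradient and the mean update is essentially linear; see also [9, 10]. In our regime the sign remains nonlinear and couples all coordinates. Balles et al. [11] relate the performance of sign descent to diagonal concentration of the Hessian, which our bound does not require.

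**Interpolation and homogeneous flows.** The leave-one-out estimate in Lemma A.4 follows Bartlett et al. [12], and the term *tempered overfitting* is from Mallinar et al. [13]. Finite extinction of gradient flows of norms is classical; see [14]. Our bound on the extinction time uses two standard tools, almost Euclidean sections of $\ell_1$ [15] and restricted isometry [16].

## 3 Setup and Definitions

We write $|\cdot|$ for the Euclidean norm.

### 3.1 LoRA Layer and Task

**Definition 3.1 (Layer).** A layer with $n$ outputs receives a fixed input $\underline Z\in\mathbb R^d$. LoRA adds $Z_B=BZ_A$ to its output, where $Z_A=A\underline Z\in\mathbb R^r$. Under Init[B], $A_0=0$ and $B_0$ has i.i.d. $\mathcal N(0,1/r)$ entries. FFT adds $(W-W^\star)\underline Z$ instead, starting from $W=W^\star$.

**Definition 3.2 (Task and optimizer).** The loss of an added feature $Z\in\mathbb R^n$ is

$$\mathcal L(Z)=\tfrac12(Z-y)^\top H(Z-y),$$

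where $H$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_n>0$. The task is independent of $B_0$. The target is *isotropic* if $y\sim\mathcal N(0,I_n)$ independently of $H$.

All trainable matrices take $T$ SignSGD steps with learning rate $\eta$. The output gradient at step $k$ is $\nabla\mathcal L+\sigma\xi_k$, with independent $\xi_k\sim\mathcal N(0,I_n)$ and $\sigma=T^{-\gamma}$ for a fixed $\gamma\in(0,1)$.

The small noise prevents the optimum from being decided by a lucky last step. The limits below do not depend on $\gamma$.

**Assumption 3.3 (At most polynomial decay).** For some $K,b\ge1$, we have $\lambda_i\le K(j/i)^b\lambda_j$ whenever $i\le j$. Also $r_0\le r\le n/4$, where $r_0$ is a sufficiently large constant.

Constants, including $r_0$ and those hidden in $\lesssim$ and $\asymp$, depend only on $K$, $b$ and, where it appears, a failure probability $p$.

### 3.2 Optimal Learning Rate and Rank Slope

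Put $h=\eta\|\underline Z\|_1$. The *sweep* is the mean of the last two losses, averaged over the gradient noise, as a function of $h$. The analysis in [2] finds that updates to $B$ are negligible in wide layers. We use the following precise version.

**Lemma 3.4 (Large fan-in).** Fix $H,y,B_0,T$. As $\|\underline Z\|_1\to\infty$, the sweep with both factors trained converges, uniformly on bounded sets of $h$, to the sweep $F_T$ with $B$ frozen at $B_0$.

We work in this limit and write $B=B_0$. The FFT sweep does not depend on $\|\underline Z\|_1$, and it equals $F_T$ with $B=I_n$. In both cases, the *optimal step* $h_T^\star$ is any global minimizer of $F_T$ on $[0,\infty)$. Ratios of optimal steps are ratios of optimal learning rates.

**Definition 3.5 (Rank slope).** For an isotropic target, let

$$
\ell_r=\mathbb E_{B,y}\min_{z\in\mathbb R^r}\mathcal L(Bz),
\qquad
\beta_r=\frac{r(\ell_{r-1}-\ell_r)}{\ell_r}.
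$$

Thus $\beta_r$ is the discrete form of $-d\log\ell_r/d\log r$.

## 4 Rank Slope and the Optimal Learning Rate

All proofs are in Appendix A. Set

$$M=B^\top HB,\qquad z^\star=M^{-1}B^\top Hy,\qquad \mathcal L_{\min}=\mathcal L(Bz^\star).$$

The *sign flow* is

$$\dot x\in-\operatorname{Sign}(Mx),\qquad x(0)=-z^\star,\tag{1}$$

where $\operatorname{Sign}(0)=[-1,1]$. It reaches zero at a finite *extinction time* $\tau$.

### 4.1 Long-Horizon Analysis

**Theorem 4.1 (Optimal step).** Fix $H$, $y$ and a matrix $B$ of full column rank, with $z^\star\neq0$. As $T\to\infty$,

$$T h_T^\star\to\tau .$$

Moreover, for every $t\ge0$,

$$F_T(t/T)-\mathcal L_{\min}\;\to\;\mathcal E(t):=\tfrac12x(t)^\top Mx(t).$$

### 4.2 Init[B] Analysis

Each coordinate in (1) moves at speed at most one, so $\tau\ge\|z^\star\|_\infty$. This bound is nearly attained, although the condition number of $M$ may be of order $r^b$.

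**Theorem 4.2 (Arbitrary targets).** Under Assumption 3.3, with probability at least $1-C/r$ over $B$, simultaneously for all $y$,

$$
\|z^\star\|_\infty\le\tau\le C\|z^\star\|_\infty\log^4r,
\qquad
\|z^\star\|_\infty^2\asymp\frac{r\max_j\Gamma_j}{\sum_{i>r}\lambda_i}.
$$

Here $\Gamma_j$ is the increase in $\mathcal L_{\min}$ when column $j$ of $B$ is deleted.

The optimal step therefore measures the value of a single rank component. For isotropic targets, this value is captured by the rank slope.

**Theorem 4.3 (Isotropic targets).** Under Assumption 3.3, with probability at least $1-p$ over $(B,y)$:

1. The optimal step satisfies
$$c\sqrt{\beta_r\log r}\;\le\;\lim_{T\to\infty}Th_T^\star\;\le\;C\sqrt{\beta_r}\,\log^3r .$$
2. The limiting sweep satisfies
$$
\mathcal E(t)\ge c\,\beta_r\ell_r\quad\text{for } t\le c\sqrt{\beta_r},
\qquad
\mathcal E(t)\le C\beta_r\ell_r\Big(\frac{\sqrt{\beta_r}}{t}\Big)^{2/3}\quad\text{for } t\ge C\sqrt{\beta_r}.
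$$

By Corollary 4.5 below, $\beta_r\ell_r$ is the order of the gain from doubling the rank. Part 2 says that $t\asymp\sqrt{\beta_r}$ is necessary and sufficient to make the optimization error a small fixed fraction of that gain. We call this scale the *knee* of the sweep.

### 4.3 Transfer to Full Finetuning

SignSGD is not rotation invariant, so for FFT we must specify the eigenbasis of $H$.

**Theorem 4.4 (FFT).** Suppose Assumption 3.3 holds, $H$ has a uniformly random eigenbasis, and $y$ is isotropic. Then Theorem 4.3 holds for FFT with $(r,\beta_r,\ell_r)$ replaced by $(n,1,n\lambda_n)$. If instead $H$ is diagonal, then $Th_T^\star\to\|y\|_\infty$.

**Corollary 4.5 (Transfer law).** Suppose Assumption 3.3 holds, $y$ is isotropic and $r\le n/8$. For either choice of eigenbasis, with probability at least $1-p$,

$$
\frac{c\sqrt{\beta_r}}{\log^3n}\;\le\;\lim_{T\to\infty}\frac{\eta^\star_{\rm LoRA}}{\eta^\star_{\rm FFT}}\;\le\;C\sqrt{\beta_r}\,\log^3n .
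$$

Furthermore, with $\kappa=\frac1r\sum_{i>r}\lambda_i$,

$$
\beta_r\;\asymp\;\log\frac{\ell_r}{\ell_{2r}}\;\asymp\;\frac1r\sum_{i=1}^n\min\Big(1,\frac{\lambda_i}{\kappa}\Big)^2\;\lesssim\;1.\tag{2}
$$

In particular, the LoRA knee has the FFT order $\Theta(1)$ if and only if $\ell_{2r}/\ell_r$ is bounded away from one.

**Table 1.** The law for $\lambda_i=i^{-a}$. The two middle rows assume $r\ge\sqrt n$.

| Spectrum | Order of $\sqrt{\beta_r}$ |
|---|---|
| $0\le a<1/2$ | $(r/n)^{1/2}$ |
| $1/2<a<1$ | $(r/n)^{(1-a)/(2a)}$ |
| $a=1$ | $(\log(n/r))^{-1/2}$ |
| $a>1$ | $1$ |

**Interpretation of Corollary 4.5.**

*Transfer is a property of the task.* The $\mu$A rule is the same in every row of Table 1, yet the rank exponent ranges from $0$ to $1/2$. The rule has the correct order throughout $a>1$, where $\ell_r\asymp r^{1-a}$.

*Connection to tempered overfitting.* The rows of $X=\sqrt r\,B^\top H^{1/2}$ are $r$ samples from $\mathcal N(0,H)$, and

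$$\tfrac1r\,\mathbb E_y|z^\star|^2=\operatorname{tr}\big[(XX^\top)^{-2}XHX^\top\big].$$

The right side is the excess risk of the minimum-norm interpolant of unit-variance noise on these samples. The left side is of order $\beta_r$ by Lemmas A.4 and A.5. So the knee transfers for exactly those spectra whose overfitting is tempered, meaning that this risk stays of constant order.

*The role of the horizon.* Take one noiseless step and put $u=Hy/|Hy|$. The vector $B\operatorname{sign}(B^\top u)$ has mean $\sqrt{2r/\pi}\,u$ and second moment $I+\frac2\pi(r-1)uu^\top$, as in the sign–Gaussian calculation of [2]. The loss averaged over $B$ is therefore minimized at

$$h=\frac{\sqrt{2r/\pi}\,|Hy|}{\operatorname{tr}H+\frac2\pi(r-1)u^\top Hu}.$$

For $a>1$ this is typically of order $r^{-1/2}$. On these tasks, rank invariance is absent at the first step and emerges over a long run.

## 5 Conclusion and Limitations

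In this model, the ratio of the optimal LoRA and FFT learning rates is the square root of the slope of the loss in rank, up to polylogarithmic factors. The prediction can be tested with sweeps that practitioners already run. We have not tested it on networks.

The results concern one layer, a quadratic loss and small noise. The fan-in tends to infinity before the horizon does, which excludes runs long enough for $B$ to learn. We do not quantify the horizon needed to approach the limit. Finally, the knee is determined up to constants, but the exact minimizer only up to polylogarithmic factors. We do not know whether $\tau=(1+o(1))\|z^\star\|_\infty$ for isotropic targets.

## Appendix A: Theoretical Proofs and Derivations

**Purpose and scope.** Section A.2 reduces the optimal step to the extinction time. Section A.3 bounds that time under two deterministic conditions. Section A.4 verifies the conditions and estimates $z^\star$. Sections A.5 and A.6 assemble the results.

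### A.1 Preliminaries

The gradient with respect to $A$ is an outer product with $\underline Z$, so its sign factorizes [2]. With $B$ frozen, $x_k=Z_A^k-z^\star$ satisfies

$$x_{k+1}=x_k-h\operatorname{sign}(Mx_k+\sigma\zeta_k),\qquad \zeta_k=B^\top\xi_k .$$

In the variable $w=M^{1/2}x$, the excess loss is $|w|^2/2$, and (1) becomes $\dot w\in-\partial J(w)$ with $J(w)=\|M^{1/2}w\|_1$. The gradient flow of a finite convex function has a unique absolutely continuous solution, along which the function is nonincreasing [17].

Along the flow, write $g=Mx$, $J=\|g\|_1$, $V=x^\top Mx$ and $s=-\dot x$. Then $J$ is nonincreasing and, almost everywhere,

$$\dot V=-2J,\qquad \|s\|_\infty\le1,\qquad \langle s,g\rangle=J.$$

Since $J\ge\sqrt{\lambda_{\min}(M)V}$, the extinction time is finite. Multiplying $M$ by a positive scalar does not change $x(t)$.

**Proof of Lemma 3.4.** Drive both runs with the same noise. Entries of $B$ move by at most $hT/\|\underline Z\|_1$, and $\|Z_A^k\|_\infty\le hT$. While the runs share the same $Z_A$, the arguments of the signs that update it differ by $O((1+|\xi_k|)/\|\underline Z\|_1)$. In the frozen run, each argument has a bounded conditional density. Hence the probability of any disagreement tends to zero, uniformly for bounded $h$. The losses are uniformly bounded, so their expectations converge. ∎

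### A.2 The Optimal Step

**Proof of Theorem 4.1.** In this proof only, constants may depend on $H,y,B,\gamma$. Write $w_{k+1}=w_k-hu_k$. Then $|u_k|\le C$, and the conditional mean of $u_k$ is $\nabla J_\sigma(w_k)$, where

$$J_\sigma(w)=\mathbb E\|M^{1/2}w+\sigma\zeta\|_1$$

is convex and $|J_\sigma-J|\le C\sigma$. Put $\bar h=\sigma/\log^4T$ and fix a small $\varepsilon>0$.

*Step 1: large steps.* Almost surely,

$$|w_T|^2+|w_{T-1}|^2\ge\tfrac12|w_T-w_{T-1}|^2\ge ch^2.$$

Thus the continuous function $F_T$ has a minimizer. For $h\ge\bar h$, the excess loss is at least $c\bar h^2$, which is of larger order than $\sigma/T$.

*Step 2: tracking the flow.* Let $0<h\le\bar h$ and $e_k=w_k-w(kh)$, with $kh$ in a fixed bounded interval. By convexity,

$$\langle w_k-w(t),\nabla J_\sigma(w_k)+\dot w(t)\rangle\ge-C\sigma.$$

Integrating over $t\in[kh,(k+1)h]$ gives

$$|e_{k+1}|^2\le|e_k|^2+Ch(h+\sigma)-2h\langle e_k,u_k-\nabla J_\sigma(w_k)\rangle .$$

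The last term is a martingale difference bounded by $Ch$. By Azuma's inequality, with probability $1-O(T^{-10})$, all such $k\le T$ satisfy

$$|e_k|^2\le C(\sigma+\sqrt h\log T)=o(1).$$

This proves the formula for $\mathcal E$. It also shows that the excess loss is bounded away from zero for $h\le(\tau-\varepsilon)/T$.

*Step 3: localization.* From now on let $(\tau+\varepsilon)/T\le h\le\bar h$. Put $\Psi(w)=\sqrt{\sigma^2+|w|^2}-\sigma$ and $\psi_j(v)=\mathbb E\operatorname{sign}(v+\zeta_{0,j})$. Since $v\psi_j(v)\ge cv^2/\sqrt{1+v^2}$,

$$
\langle\nabla\Psi,\nabla J_\sigma\rangle\ge c|\nabla\Psi|^2\ge\frac{c\Psi}{\sigma+\Psi},
\qquad \nabla^2\Psi\preceq I/\sigma .
$$

The variable $Y_k=\langle\nabla\Psi(w_k),u_k\rangle$ is bounded by $C|\nabla\Psi(w_k)|$. For a small constant $\theta>0$, Hoeffding's lemma gives

$$\mathbb E[e^{-\theta Y_k}\mid\text{past}]\le e^{-c|\nabla\Psi(w_k)|^2}.$$

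Also $\Psi_{k+1}-\Psi_k\le-hY_k+Ch^2/\sigma$, where $\Psi_k=\Psi(w_k)$. Apply Markov's inequality to the resulting exponential supermartingale and take a union bound. With probability $1-O(T^{-10})$, for all $k<l\le T$,

$$
\Psi_l-\Psi_k\le Ch\log T-h\sum_{i=k}^{l-1}\Big(\frac{c\Psi_i}{\sigma+\Psi_i}-\frac{Ch}{\sigma}\Big).\tag{3}
$$

When $\Psi_i\ge h\log T$ and $T$ is large, the summand is at least half its first term. So for $v\ge h\log T$, passing from $\Psi\le2v$ to $\Psi\le v$ takes at most $C(\sigma+v)/h$ steps.

By Step 2, $\Psi=o(1)$ at step $\lceil\tau/h\rceil$. Summing over dyadic $v$, the level $h\log T$ is reached before step $k_1=\lceil(\tau+\varepsilon/2)/h\rceil$. Applying (3) from the last visit to that level gives $\Psi\le Ch\log T$ thereafter. Hence

$$|w_k|^2\le Ch\sigma\log T\qquad(k_1\le k\le T).\tag{4}$$

*Step 4: the noise floor.* Let $Q=M^{1/2}\operatorname{diag}(\psi_j'(0))M^{1/2}\succ0$, and define $R_k$ by

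$$w_{k+1}=\big(I-\tfrac h\sigma Q\big)w_k-hM^{1/2}\operatorname{sign}(\zeta_k)+hR_k .$$

Put $\delta=\sqrt{h\log T/\sigma}$. When $w_k$ obeys the bound in (4), $R_k$ has conditional mean $O(\delta^3)$, because each $\psi_j$ is smooth and odd. Its conditional variance is $O(\delta)$, because the two signs differ with probability $O(\delta)$.

Replace $R_k$ by zero whenever that bound fails. This changes the final second moments by $O(T^{-8})$. Unrolling the recursion from $k_1$ to $T-1$ or $T$ gives four terms:

- The initial value contributes $O(e^{-c\varepsilon/\sigma})$.
- The conditional means of the $R_k$ contribute $O(\sigma\delta^3)=o(\sqrt{h\sigma})$.
- Their martingale parts have second moment $O(h\sigma\delta)=o(h\sigma)$.
- The independent signs have second moment $(c_*+o(1))h\sigma$, where
$$c_*=\int_0^\infty\mathbb E\big|e^{-vQ}M^{1/2}\operatorname{sign}(\zeta)\big|^2dv>0 .$$

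So $F_T(h)-\mathcal L_{\min}=(c_*/2+o(1))h\sigma$, uniformly on this range of $h$. Together with Steps 1 and 2, this shows that for large $T$ the step $(\tau+\varepsilon)/T$ beats every $h$ with $Th\notin(\tau-\varepsilon,\tau+2\varepsilon)$. ∎

### A.3 Extinction of the Sign Flow

**Proposition A.1.** Let $M\succeq I_r$. For $q\in\{1,2,4,\dots\}$, let $P_q$ project onto the eigenvectors with eigenvalue at least $q$. Put $m=\sqrt{2r/\pi}$. Assume, for constants $K'\ge1$ and $\theta\in(0,1]$:

**(a)** $\big|\|v\|_1-m|v|\big|\le K'q^{-\theta}m|v|$ for every $q$ and every $v\in\operatorname{range}P_q$.

**(b)** $M^{-1}=\nu I+\Delta$ with $\nu>0$, and for all $u,v$,
$$|u^\top\Delta v|\le\omega\big(\|u\|_1|v|+|u|\,\|v\|_1\big),\qquad \omega=K'\sqrt{\log r/r}.$$

Start the sign flow at any $x_0\ne0$ and put $D=r^{-1/2}\sum_q|P_qx_0|$. With constants depending only on $K',\theta$:

1. $V(CD)\le CrD^2$.
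2. $\tau\le C\big(\|x_0\|_\infty+D\sqrt{\log r}\big)\log^{5/2}r$.
3. If $\|x_0\|_4^4\le K'rD^4$, then $V(t)\le CrD^2(D/t)^{2/3}$ for $t\ge CD$.

The argument has two phases. While the gradient lies mostly in steep directions, (a) makes its sign act there like a normalized gradient. Later the gradient is sparse, and (b) shows that few large coordinates can move the wrong way.

**Proof.** Choose a constant $q$ with $K'q^{-\theta}\le1/2$. Condition (a) and the bound $|g-P_qg|\le q|x|$ give

$$|g|\le C\big(J/\sqrt r+|x|\big)\le C\big(J/\sqrt r+\sqrt V\big).\tag{5}$$

*Part 1.* Let $L=\Lambda D$, with $\Lambda\ge1$ chosen below. On $[0,L]$ we have $|x|\le2\sqrt rL$. Let $t_q$ be the first time that $J\le q^2rL$, capped at $L$. Then $t_{2q}\le t_q$, and $t_q=0$ for large $q$.

Fix $q$ above a large constant, and write $P=P_q$. For $t<t_q$,

$$\|g-Pg\|_1\le2qrL\le2J/q.$$

Consequently $\langle s,Pg\rangle\ge(1-2/q)J$, and (a) gives $m|Pg|\le(1+Cq^{-\theta})J$. Since $|Ps|^2=\langle s,Ps\rangle\le\|Ps\|_1$, (a) also gives $|Ps|\le(1+K'q^{-\theta})m$. Expanding the square,

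$$\Big|Ps-m\frac{Pg}{|Pg|}\Big|^2\le Cq^{-\theta}r .$$

Because $\langle Px,Pg\rangle\ge0$, it follows that $\frac d{dt}|Px|\le Cq^{-\theta/2}\sqrt r$. Therefore, for $t<t_q$,

$$V\le|Px||Pg|+q|x|^2\le Ca_qJ,\qquad a_q=\frac{|P_qx_0|}{\sqrt r}+q^{-\theta/2}L .$$

If $t_{2q}<t_q$, then $V(t_{2q})\le Ca_qq^2rL$, while $\dot V\le-2q^2rL$ between these times. Hence $t_q-t_{2q}\le Ca_q$. Summing over $q,2q,4q,\dots$ gives

$$t_q\le C(D+q^{-\theta/2}L),$$

with $C$ independent of $\Lambda$. Choose constants $\Lambda$ and $q$ that make this less than $L$. At time $t_q$ we then have $J\le CrD$, so (5) gives $V\le|x||g|\le CrD^2$.

*Part 2.* Put $e(t)=\omega^2V(t)/t^2$. We claim that

$$t\ge100\|x_0\|_\infty,\quad e(t)\le1\quad\Longrightarrow\quad e(2.03t)\le C_1e(t)^{4/3}.\tag{6}$$

Write $e=e(t)$, which we may assume positive, and let $\mathcal I=[1.01t,2.03t]$. Since $J$ is nonincreasing and $\dot V=-2J$, on $\mathcal I$ we have

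$$J\le\frac{50V(t)}t=\frac{50et}{\omega^2},\qquad |g|\le\frac{C_2\sqrt e\,t}{\omega}.$$

The second bound uses (5) and $\omega\sqrt r\ge1$.

Set $\rho=2C_2e^{1/3}t$. Call coordinate $j$ *bad* at a given time if $|(\Delta g)_j|\ge\rho$. If $N$ coordinates are bad, apply (b) with $v=g$ and with $u$ equal to the signs of $\Delta g$ on those coordinates. This gives $\rho N\le\omega(N|g|+\sqrt NJ)$. Since $\omega|g|\le\rho/2$,

$$N\le Ce^{4/3}/\omega^2\quad\text{throughout }\mathcal I.$$

Now $x=\nu g+\Delta g$. If $j$ is not bad and $|x_j|>\rho$, then $g_j$ has the sign of $x_j$, so $|x_j|$ decreases at unit speed. Let $\phi_j=(|x_j|-\rho)_+$, and let $T_j$ be the time that $j$ spends bad during $\mathcal I$.

At the start of $\mathcal I$, $\phi_j\le1.02t=|\mathcal I|$. If $\phi_j$ stays positive, its final value is at most $|\mathcal I|-(|\mathcal I|-T_j)+T_j=2T_j$. Otherwise, counting from its last zero, its final value is at most $T_j$. So at the end of $\mathcal I$,

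$$|\phi|^2\le4|\mathcal I|\sum_jT_j\le Ct^2e^{4/3}/\omega^2 .$$

At that time $V\le\rho J+|\phi||g|$. By (5) and Young's inequality,

$$V\le C\big(\rho J+|\phi|^2+J^2/r\big)\le Ct^2e^{4/3}/\omega^2,$$

which proves (6).

We may take $C_1\ge1$. By Part 1, at time $t_*=C(\|x_0\|_\infty+D\sqrt{\log r})$ we have $C_1^3e\le1/2$. After $k$ applications of (6), $e\le2^{-(4/3)^k}$. Take the least $k$ with $(4/3)^k\ge\log_2r$. At $t=2.03^kt_*$ we then have $e\le1/r\le\omega^2$, so $V\le t^2$.

Since $J\ge\sqrt V$, the function $\sqrt V$ decreases at rate at least one until extinction. Thus $\tau\le2\cdot2.03^kt_*$. The claim follows because $2.03<(4/3)^{5/2}$.

*Part 3.* For $R\ge1$, let $v$ retain the entries of $x_0$ larger than $RD$ in magnitude. Then $|v|^2\le K'rD^2/R^2$ and $\|x(t)-v\|_\infty\le RD+t$. By (5),

$$V\le(RD+t)J+|v||g|\le(CRD+t)J+\tfrac12V+CrD^2/R^2 .$$

Since $\dot V=-2J$, the product $(CRD+t)(V-2CrD^2/R^2)$ is nonincreasing. Part 1 now gives $V(t)\lesssim rD^2(R^{-2}+RD/t)$ for $t\ge CD$. Take $R=(t/D)^{1/3}$. ∎

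### A.4 Auxiliary Lemmas

**Lemma A.2 (Random eigenbasis).** Let $M$ have a uniformly random eigenbasis and ordered eigenvalues satisfying $1\le\mu_k\le C(r/k)^b$. With probability at least $1-C/r$, conditions (a) and (b) hold with $\theta=1/(4b)$ and $\nu=\operatorname{tr}(M^{-1})/r\asymp1$.

**Proof.** The rank $k$ of $P_q$ is at most $Crq^{-1/b}$, and it is zero unless $q\le Cr^b$. The range of $P_q$ is distributed as that of an $r\times k$ standard Gaussian matrix $G$. By Gaussian concentration and a net, with probability $1-O(r^{-2})$, uniformly over unit $z$, both $\|Gz\|_1/(r\sqrt{2/\pi})$ and $|Gz|/\sqrt r$ equal

$$1+O\big(\sqrt{(k+\log r)/r}\big)=1+O(q^{-1/(4b)}).$$

A union bound proves (a) for $q$ above a constant. For smaller $q$ it holds by enlarging $K'$.

For a fixed unit $u$, concentration on the sphere gives $\Pr(|u^\top\Delta u|>\delta)\le2e^{-cr\delta^2}$. Take nets on all coordinate subspaces. With probability at least $1-1/r$, for every $k$ and all $k$-sparse unit $u,v$,

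$$|u^\top\Delta v|\le C\sqrt{k\log r/r}.$$

For general unit $u,v$, let $k=\lceil\max(\|u\|_1,\|v\|_1)^2\rceil$. Split each vector into blocks of $k$ entries in order of decreasing magnitude. The Euclidean norms of the blocks of $u$ sum to at most $1+\|u\|_1/\sqrt k\le2$, and likewise for $v$. This proves (b). Finally, half of the eigenvalues are $O(1)$, so $\nu\asymp1$. ∎

For the remaining lemmas, rotation invariance of $B$ lets us take $H$ diagonal. Let $B_i\sim\mathcal N(0,I_r/r)$ be the rows of $B$, so that $M=\sum_i\lambda_iB_iB_i^\top$. Put

$$\kappa=\frac1r\sum_{i>r}\lambda_i,\qquad \pi_i=\min(1,\lambda_i/\kappa),\qquad f=\sum_i\pi_i^2 .$$

Since $\kappa\ge\lambda_{2r}$, Assumption 3.3 gives $\lambda_k\lesssim(r/k)^b\kappa$ for $k\le2r$. We call an event *overwhelming* if its probability is at least $1-Ce^{-cr}$.

**Lemma A.3 (Spectrum).** With overwhelming probability, for all $k\le r$,

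$$c\kappa\le\mu_k(M)\le\Big\|\sum_{i\ge k}\lambda_iB_iB_i^\top\Big\|\le C(r/k)^b\kappa .$$

The same holds after deleting any one specified row of $B$.

**Proof.** We use the following estimate from [12]. For weights $a_i\ge0$, with overwhelming probability all eigenvalues of $\sum_ia_iB_iB_i^\top$ lie between

$$\frac cr\sum_ia_i-C\max_ia_i\qquad\text{and}\qquad \frac Cr\sum_ia_i+C\max_ia_i .$$

For the rows $i\ge k$, this gives the upper bound $C(\lambda_k+\kappa)$. The other rows contribute rank less than $k$.

For the rows $i>r$, it gives $\mu_r\ge c\kappa-C\lambda_{r+1}$. The first $4r$ rows have least singular value at least $c$ with overwhelming probability, so also $\mu_r\gtrsim\lambda_{4r}\gtrsim\lambda_{r+1}$. The two lower bounds together give $\mu_r\gtrsim\kappa$. Deleting one row changes only the constants. ∎

From now on, $P_q$ and $D$ refer to the normalized matrix $M/(c\kappa)$ and to $x_0=-z^\star$.

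**Lemma A.4 (Distance to the minimizer).** Let $y$ be isotropic. With overwhelming probability over $B$, $\mathbb E_y|z^\star|^2\gtrsim f$. With probability at least $1-p$,

$$\mathbb E_y|z^\star|^2\asymp|z^\star|^2\asymp rD^2\asymp f.$$

**Proof.** Write $z^\star=\sum_iy_iv_i$ and $M_i=M-\lambda_iB_iB_i^\top$. By the Sherman–Morrison formula,

$$v_i=\lambda_iM^{-1}B_i=\frac{\lambda_iM_i^{-1}B_i}{1+\lambda_iB_i^\top M_i^{-1}B_i}.$$

By Lemma A.3, all eigenvalues of $M_i$ are $\gtrsim\kappa$ and half are $\lesssim\kappa$. The vector $B_i$ is independent of $M_i$. Hence, for each $i$, with overwhelming probability

$$|M_i^{-1}B_i|\asymp B_i^\top M_i^{-1}B_i\asymp1/\kappa,\qquad\text{and so}\qquad |v_i|\asymp\pi_i.$$

*Lower bounds.* Apply Markov's inequality to the sum of $\pi_i^2$ over the indices where this estimate fails. It follows that $\mathbb E_y|z^\star|^2=\sum_i|v_i|^2\gtrsim f$ with overwhelming probability.

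A nonnegative Gaussian quadratic form $Y$ with mean one satisfies $\mathbb Ee^{-uY}\le(1+2u)^{-1/2}$, and hence $\Pr(Y\le\varepsilon)\le C\sqrt\varepsilon$. Therefore $rD^2\ge|z^\star|^2\gtrsim f$ with probability at least $1-p/2$.

*Upper bounds.* Let $\mathcal G$ be the overwhelming event that Lemma A.3 holds and $|v_i|\lesssim\pi_i$ for all $i\le r$. On $\mathcal G$, every $i$ satisfies $|P_qv_i|\lesssim\lambda_i|B_i|/(q\kappa)$. For $i>r$ we also have $\lambda_i/\kappa\lesssim\pi_i$. Therefore

$$
\mathbb E\big[|P_qz^\star|^2\mathbf 1_{\mathcal G}\big]\lesssim\sum_i\min\Big(\pi_i,\frac{\lambda_i}{q\kappa}\Big)^2\le k+\frac fq,
\qquad k=\#\{i:\lambda_i>\sqrt q\,\kappa\}.
$$

Let $j=\#\{i:\lambda_i>\kappa\}$, so that $k\le j\le f$ and $j<2r$. If $k\ge1$, then

$$\sqrt q\le\lambda_k/\lambda_{j+1}\le K(2j/k)^b,$$

and so $k\lesssim fq^{-1/(2b)}$. Taking $q=1$ gives $\mathbb E[|z^\star|^2\mathbf 1_{\mathcal G}]\lesssim f$. Summing square roots over dyadic $q$ gives $\mathbb E[\sqrt rD\,\mathbf 1_{\mathcal G}]\lesssim\sqrt f$. Markov's inequality finishes the proof. ∎

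**Lemma A.5 (Rank slope).** We have $\ell_r\asymp r\kappa$ and $\beta_r\asymp f/r$.

**Proof.** Minimizing the quadratic subject to $z_j=0$ gives

$$\Gamma_j=\frac{(z_j^\star)^2}{2(M^{-1})_{jj}}.\tag{7}$$

By symmetry and Lemmas A.3 and A.4,

$$r(\ell_{r-1}-\ell_r)=\mathbb E\sum_j\Gamma_j\ge\tfrac12\mathbb E\big[\mu_r|z^\star|^2\big]\gtrsim\kappa f.\tag{8}$$

Let $B'$ consist of the first $r-1$ columns of $B$. Define the symmetric matrix $S$ by

$$v^\top Sv=\min_z|H^{1/2}(B'z-v)|^2 .$$

Then $\ell_{r-1}=\frac12\mathbb E\operatorname{tr}S$. Since $H-S$ is positive semidefinite of rank $r-1$, the $i$th eigenvalue of $S$ lies in $[\lambda_{i+r-1},\lambda_i]$, where $\lambda_j=0$ for $j>n$. The same argument with $r$ columns gives $\ell_r\ge r\kappa/2$.

With overwhelming probability, the first $\lfloor r/4\rfloor$ rows of $B'$ have least singular value at least $c$. For each $v$ we can then match those coordinates of $v$ using some $z$ with $|z|\le C|v|$. By Lemma A.3, the remaining rows contribute at most $C\kappa|v|^2$, so $\|S\|\lesssim\kappa$. On the exceptional event, $\|S\|\le\lambda_1\lesssim r^b\kappa$. It follows that

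$$
\mathbb E\operatorname{tr}S\le r\,\mathbb E\|S\|+r\kappa\lesssim r\kappa,
\qquad
\mathbb E\operatorname{tr}S^2\le\mathbb E\sum_i\min(\lambda_i,\|S\|)^2\lesssim\kappa^2f .
$$

In particular, $\ell_r\asymp r\kappa$.

Adding a column proportional to a standard Gaussian vector $\xi$ lowers $\operatorname{tr}S$ by $\xi^\top S^2\xi/\xi^\top S\xi$. In the eigenbasis of $S$, the denominator is at least $Y=\sum_i\lambda_{i+r}\xi_i^2$. These weights sum to $r\kappa$ and are at most $C\kappa$. Hence

$$
\mathbb EY^{-2}=\int_0^\infty u\,\mathbb Ee^{-uY}du\le\int_0^\infty u\,(1+2C\kappa u)^{-r/(2C)}du\lesssim(r\kappa)^{-2}.
$$

Cauchy–Schwarz, conditionally on $S$, now gives

$$\ell_{r-1}-\ell_r\lesssim\frac{\mathbb E\operatorname{tr}S^2}{r\kappa}\lesssim\frac{\kappa f}r.$$

Together with (8), this proves the lemma. ∎

### A.5 Init[B]: Proofs of the Theorems

For every orthogonal $O$, the matrix $BO$ has the same law as $B$. So the eigenbasis of $M$ may be taken uniformly random and independent of its eigenvalues. By Lemmas A.2 and A.3, Proposition A.1 applies to $M/(c\kappa)$ with probability at least $1-C/r$. This event does not depend on $y$.

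**Proof of Theorem 4.2.** Only $O(\log r)$ of the projectors $P_q$ are nonzero, so $D\lesssim\|z^\star\|_\infty\log r$. Proposition A.1(2) gives the upper bound on $\tau$. The lower bound is the speed limit.

Condition (b), applied to a coordinate vector, gives $(M^{-1})_{jj}\asymp1/\kappa$ for all $j$. By (7), $(z_j^\star)^2\asymp\Gamma_j/\kappa$. ∎

**Proof of Theorem 4.3.** Lemmas A.4 and A.5 give

$$D\asymp|z^\star|/\sqrt r\asymp\sqrt{\beta_r},\qquad \kappa rD^2\asymp\beta_r\ell_r.$$

Replacing $B$ by $BO$ replaces $z^\star$ by $O^\top z^\star$, so the direction of $z^\star$ is uniform on the sphere. After adjusting constants, with probability at least $1-p$ we therefore also have

$$\|z^\star\|_\infty\asymp D\sqrt{\log r},\qquad \|z^\star\|_4^4\lesssim rD^4 .$$

Part 1 follows from Theorem 4.1, the speed limit and Proposition A.1(2). The upper bound in Part 2 is Proposition A.1(3), multiplied by the normalization $c\kappa$. For the lower bound, $t\le|z^\star|/(2\sqrt r)$ implies $|x(t)|\ge|z^\star|/2$. Hence $\mathcal E(t)\gtrsim\kappa|z^\star|^2\asymp\beta_r\ell_r$. ∎

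### A.6 Full Finetuning and the Transfer Law

**Proof of Theorem 4.4.** Here $M=H$ and $z^\star=y$. Lemma A.2 applies to $H/\lambda_n$ in dimension $n$. Moreover,

$$\mathbb E|P_qy|^2=\operatorname{rank}P_q\lesssim nq^{-1/b}.$$

So with probability at least $1-p$, we have $D\asymp|y|/\sqrt n\asymp1$, $\|y\|_\infty\asymp\sqrt{\log n}$ and $\|y\|_4^4\lesssim n$. The proof of Theorem 4.3 now applies with $\kappa=\lambda_n$. If $H$ is diagonal, each coordinate moves straight to zero at unit speed, so $\tau=\|y\|_\infty$. ∎

**Proof of Corollary 4.5.** The bounds on the ratio follow from Theorems 4.3 and 4.4. Lemma A.5 gives $\beta_r\asymp f/r$, and

$$f\le r+\sum_{i>r}\lambda_i/\kappa=2r.$$

By Assumption 3.3, $\kappa$ changes by at most a constant factor as the rank ranges over $[r,2r]$. The same is then true of $f$ and of the rank slope. Therefore

$$\log\frac{\ell_r}{\ell_{2r}}=\sum_{k=r+1}^{2r}\log\Big(1+\frac{\beta_k}k\Big)\asymp\beta_r ,$$

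which proves (2) and the criterion for the knee.

For Table 1, $\kappa$ has order $n^{1-a}/r$, $\log(n/r)/r$ or $r^{-a}$ according as $a<1$, $a=1$ or $a>1$. If $a<1/2$, then $f\asymp\kappa^{-2}n^{1-2a}\asymp r^2/n$. If $a>1/2$, then $\kappa\lesssim1$ in the stated ranges, and $f\asymp\kappa^{-1/a}$. Substituting into $\beta_r\asymp f/r$ gives the four rows. ∎
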